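\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bn}{\mathbf{n}}

\begin{document}

\title{Composite Moduli in the Larger Sieve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Working inside Brady's semidefinite framework for the sieve, we extend Gallagher's Larger Sieve to composite moduli. This gives power savings over both the Large Sieve and the Larger Sieve in a range of problems with a limited supply of sifting primes. It also leads to a hybrid sieve in which the savings of the two sieves multiply.

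For a natural family of problems on intervals we find the exact exponent of the relaxation behind the Larger Sieve. We also show that composite moduli are necessary: for some of these problems, every bounded level of the semidefinite hierarchy overshoots the truth by a power of the length of the interval.
\end{abstract}

\maketitle

\section{Introduction}

Let $Z=\{1,\dots,N\}$, let $\cP$ be a set of primes not exceeding $z$, and attach an integer $2\le\nu_p\le p$ to each $p\in\cP$. Call a set of integers \emph{sifted} if it occupies at most $\nu_p$ congruence classes modulo each $p\in\cP$. Put
\[
P=\prod_{p\in\cP}p,\qquad L=\sum_{p\in\cP}\frac{\log p}{\nu_p}.
\]
Gallagher's Larger Sieve \cite{gallagher} says that every sifted $X\subseteq Z$ satisfies
\begin{equation}\label{gallagher}
|X|\le\frac{\log P-\log N}{L-\log N}\qquad\text{if }L>\log N.
\end{equation}

Brady \cite{brady} placed this inequality and the Large Sieve in one hierarchy of semidefinite programs, in which a proof consists of one matrix for each of a collection of moduli $d\mid P$. The proof of \eqref{gallagher} uses prime moduli only. Brady remarks on the difficulty of bringing other moduli into it, and asks whether non-prime moduli are needed in the framework at all. He obtains no new sieve bounds, which suggests the following question.

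\begin{prob}
Once composite moduli are allowed, does the framework prove anything substantially stronger than the two sieves it was built to contain? If so, could prime moduli have done as well?
\end{prob}

We will see that the answers are yes and no, respectively, and that both gaps are powers of $N$.

Section \ref{s-review} reviews the known bounds, and Section \ref{s-composite} extends \eqref{gallagher} to an arbitrary collection of moduli. In Section \ref{s-fixed} we apply this with $\nu_p=\beta p+O(1)$ for all $p\le N^\gamma$. We improve on the Larger Sieve by a power of $N$ whenever $0<\gamma<\beta<1/2$. For instance, a set which occupies a third of the classes modulo each prime up to $N^{1/4}$ has size $O(N^{17/36})$, while both classical sieves give the exponent $1/2$.

In Section \ref{s-exact} we take $z=N^{o(1)}$, $\nu_p=p^{\alpha+o(1)}$ and $L\sim c\log N$ with $0<c<1$. The classical exponent is then $\min(1/2,\alpha(1-c))$. We show that the Larger Sieve with composite moduli has exponent exactly $\alpha\eta(c)$, where
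\begin{equation}\label{eta}
\eta(c)=\begin{cases}1-2c & 0<c\le 1/4,\\ 2(1-\sqrt c)^2 & 1/4\le c<1.\end{cases}
\end{equation}

In Section \ref{s-hybrid} we assume in addition that $X$ misses a fixed proportion of the classes modulo each prime above $z$, which is a situation suited to the Large Sieve. We show that the two kinds of information can be used at once. The simplest case of the result is the bound $|X|\le N^{(1-c)/2+o(1)}$.

In Section \ref{s-levels} we prove a lower bound for the low levels of the full hierarchy. When $\alpha=1$ and $c=9/16$, for example, sifted sets have size at most $N^{1/8+o(1)}$, but no bounded level proves an exponent below $7/32$.

We do not claim that actual sifted sets attain our upper bounds. We also obtain no improvement on Gallagher's bound $O(N^\beta)$ when all primes are available, and Proposition \ref{all-primes} gives a reason for this.

\subsection{Notation}

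Unless we say otherwise, $p$ ranges over $\cP$ and $d,e,f,q,\ell$ range over divisors of $P$. The number of prime factors of $d$ is $\omega(d)$, and $\cP\setminus e$ is the set of primes in $\cP$ which do not divide $e$. Brady's $\kappa_p$ is our $p-\nu_p$. We set
\[
\nu(d)=\prod_{p\mid d}\nu_p,\qquad \nu^*(d)=\prod_{p\mid d}(\nu_p-1),\qquad \psi_d(n)=\prod_{p\mid d}(\nu_p1_{p\mid n}-1),
\]
so that $\psi_d(0)=\nu^*(d)$. The cone of nonnegative linear combinations of the $\psi_d$ is called $\cC$.

Let $\bm$ be a random divisor of $P$ which contains each $p$ independently with probability $1/\nu_p$. We abbreviate $\EE[F(\bm)]$ to $\EE F$. For an even function $F$ on $\ZZ$, we write $F\succeq_X0$ if the matrix $(F(x-x'))_{x,x'\in X}$ is positive semidefinite. By Schur's product theorem, this property is preserved under products. Finally, $I$ and $J$ are the identity and all-ones matrices indexed by $Z$.

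\section{The Larger Sieve (and where it stops)}\label{s-review}

The matrices $\bigotimes_{p\mid d}(\nu_pI_p-J_p)\bigotimes_{p\nmid d}J_p$ of \cite[Section 6]{brady} have $(i,j)$ entry $\psi_d(i-j)$. So we can work with functions instead of matrices until the last section.

\begin{prop}\label{cone}
We have $\EE[\psi_d\psi_e]=\nu^*(d)1_{d=e}$, and $\cC$ is closed under multiplication. If $F\in\cC$ and $X$ is sifted, then $F-\EE F\succeq_X0$.
\end{prop}
\begin{proof}
The $\psi_p(\bm)$ are independent with mean zero, and $\psi_p^2=(\nu_p-2)\psi_p+(\nu_p-1)$. This gives the first two claims, and shows that $\EE F$ is the coefficient of $\psi_1=1$ in $F$. Cauchy--Schwarz over the classes occupied by $X$ gives $\psi_p\succeq_X0$, and so $\psi_d\succeq_X0$ for every $d$.
\end{proof}

\begin{defn}
For real $N>0$, a \emph{certificate} is a function $F\in\cC$ with $\EE F=1$ and with $F(n)\le0$ for all integers $0<|n|<N$. We write $\Lambda(N,\cP)$ for the infimum of $F(0)$ over all certificates.
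\end{defn}

For integer $N$, this is the value of Brady's $D_s,D_f$-relaxation when $D_s=\{0\}$ and $D_f$ contains every modulus. If $X$ is sifted and has diameter less than $N$, then every certificate satisfies
\[
|X|^2\le\sum_{x,x'\in X}F(x-x')\le|X|F(0),
\]
so $|X|\le\Lambda(N,\cP)$. Gallagher's certificate is $(g-\log N)/(L-\log N)$, where
\[
g(n)=\sum_{p\mid n}\log p=L+\sum_p\frac{\log p}{\nu_p}\psi_p(n).
\]

When $L\le\log N$ this certificate is unavailable, and one has to cut $Z$ into pieces first. Cutting it into intervals of length $\ee^{L-1}$ gives
\begin{equation}\label{cut}
|X|\ll z(1+N\ee^{-L}).
\end{equation}
Cutting it into progressions corresponds to the second inequality below.

\begin{lem}\label{split}
For every $e\mid P$ we have $\Lambda(N/e,\cP\setminus e)\le\Lambda(N,\cP)\le\nu(e)\Lambda(N/e,\cP\setminus e)$.
\end{lem}
\begin{proof}
We have $\psi_d(en)=\nu^*((d,e))\psi_{d/(d,e)}(n)$. So if $F$ is a certificate for $(N,\cP)$, then $F(en)$, divided by a constant which is at least $1$, is a certificate for $(N/e,\cP\setminus e)$. Conversely, if $F'$ is a certificate for $(N/e,\cP\setminus e)$, then $F'(en)=F'(n)$. Hence $\nu(e)1_{e\mid n}F'(n)=\sum_{d\mid e}\psi_d(n)F'(n)$ is a certificate for $(N,\cP)$.
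\end{proof}

The alternative is the Large Sieve \cite{montgomery}, which gives $|X|\le(N+Q^2)/\sum_{q\le Q}\prod_{p\mid q}\frac{p-\nu_p}{\nu_p}$. The denominator is at most $Q\prod_p(1+1/\nu_p)$. When $L=O(\log N)$, splitting the primes at $\sqrt{\log N}$ shows that
\begin{equation}\label{small}
\sum_p\frac1{\nu_p}\le\sqrt{\log N}+\frac{2L}{\log\log N}=o(\log N),
\end{equation}
so this bound is never better than $N^{1/2-o(1)}$.

As far as we know, these are the best available exponents when only the numbers $\nu_p$ are given. Other variants of the Larger Sieve appear in \cite{croot-elsholtz}, in \cite{johnston-naik} (where each element obeys only some of the congruence conditions), and in \cite{der} (where information modulo $p^2$ is converted into information modulo $p$). Stronger bounds are known when the occupied classes have additive structure \cite{green-harper,cmy}, or under an inverse sieve conjecture \cite{shao}.

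\section{A Larger Sieve with composite moduli}\label{s-composite}

A sifted set can be viewed as a code whose $p$th coordinate has weight $\log p$ and an alphabet of size $\nu_p$. Then $\Lambda$ is a version of Delsarte's linear program \cite{delsarte}, and \eqref{gallagher} is the Plotkin bound. We will follow McEliece, Rodemich, Rumsey and Welch \cite{mrrw} in multiplying the Plotkin certificate by a square, and we choose the square by the eigenvector method of \cite{friedman-tillich,barg-nogin,navon-samorodnitsky}. In sieve terms, we apply weights like those of \cite{gpy} to the differences of $X$.

\begin{defn}
Let $\cD$ be a nonempty set of divisors of $P$. Define $\lambda(\cD)$ to be the maximum of $\EE[gG^2]/\EE[G^2]$ over nonzero $G$ in the span of $\{\psi_d: d\in\cD\}$, and put $V(\cD)=\sum_{d\in\cD}\nu^*(d)$.
\end{defn}

\begin{lem}\label{perron}
There is a $G\in\cC$ with $\EE[G^2]=1$ and $G(0)^2\le V(\cD)$, such that $(g-\lambda(\cD))G^2$ lies in $\cC$ and has mean zero.
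\end{lem}
\begin{proof}
Consider multiplication by $g$ followed by orthogonal projection onto the span. In the orthonormal basis $\psi_d/\sqrt{\nu^*(d)}$ this is a symmetric matrix with top eigenvalue $\lambda=\lambda(\cD)$. Its entries are nonnegative, since $g\psi_d\in\cC$. By Perron--Frobenius it has a unit eigenvector $G\in\cC$ with eigenvalue $\lambda$.

The coefficient of $\psi_d$ in $(g-\lambda)G$ vanishes for $d\in\cD$. For other $d$ it equals the coefficient in $gG\in\cC$. So $(g-\lambda)G$ lies in $\cC$ and is orthogonal to $G$, and we can multiply it by $G$. The bound on $G(0)$ is Cauchy--Schwarz.
\end{proof}

\begin{thm}\label{main}
Write $\lambda=\lambda(\cD)$ and $V=V(\cD)$. If $\lambda>\log N$, then
\[
\Lambda(N,\cP)\le\frac{\log P-\log N}{\lambda-\log N}\,V.
\]
In all cases, every sifted $X\subseteq Z$ satisfies $|X|\ll zV(1+N\ee^{-\lambda})$.
\end{thm}
\begin{proof}
Take $G$ from Lemma \ref{perron}. The function
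\[
(g-\log N)G^2=(g-\lambda)G^2+(\lambda-\log N)G^2
\]
lies in $\cC$, has mean $\lambda-\log N$, and is nonpositive for $0<|n|<N$. Its value at $0$ is at most $(\log P-\log N)V$. This proves the first claim. For the second, cut $Z$ into half-open intervals of length $\ee^{\lambda-1}$. By the first claim, each contains at most $(\log P+1)V\ll zV$ elements of $X$.
\end{proof}

Taking $\cD=\{1\}$ recovers \eqref{gallagher} and \eqref{cut}. We will take $\cD=\{d\le R\}$, and bound $\lambda(\cD)$ from below with a test function. For $t>0$, put
\[
G_t=\sum_{d\le R}\frac{t^{\omega(d)}}{\nu^*(d)}\psi_d,\qquad \rho(d)=\frac{t^{2\omega(d)}}{\nu^*(d)},\qquad H(R)=\sum_{d\le R}\rho(d).
\]
Then $\EE[G_t^2]=H(R)$. On multiples of $p$ we have $\psi_{pd}=(\nu_p-1)\psi_d$ for $p\nmid d$, so conditioning on $p\mid\bm$ and using orthogonality gives
\begin{equation}\label{rayleigh}
\EE[gG_t^2]=\sum_p\frac{\log p}{\nu_p}\sum_{d:\,p\nmid d}\rho(d)\big(1_{d\le R}+t1_{pd\le R}\big)^2.
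\end{equation}
We also write $\bd$ for a random divisor of $P$ with law $\rho(d)/H(\infty)$. It contains each $p$ independently with probability $t^2/(\nu_p-1+t^2)$.

\section{Sifting out a fixed proportion of the classes}\label{s-fixed}

Suppose that $\cP$ contains every prime up to $z$ and that $\nu_p=\beta p+O(1)$. Then $L=\beta^{-1}\log z+O(1)$. For $z\le N^\beta$, the bound \eqref{cut} becomes $|X|\ll zM$, where $M=N/z^{1/\beta}$. This can beat the Large Sieve by a power only when $\beta<1/2$, and composite moduli help throughout that range.

\begin{thm}\label{fixed}
Fix $0<\beta<1/2$, and suppose that $2\le z\le N^\beta$ and $\nu_p=\beta p+O(1)$ for all primes $p\le z$. With $M=N/z^{1/\beta}$, every sifted $X\subseteq Z$ satisfies
\[
|X|\ll zM^{2(1+\beta)/3}+z^{3\beta/(1+\beta)}M.
\]
\end{thm}
\begin{proof}
Take $t=1$ and $1\le R\le z$, and write
\[
H=H(R),\qquad H_p=\sum_{d\le R,\ p\mid d}\rho(d)\le\frac H{\nu_p-1},\qquad T=\sum_{d\le R}\rho(d)\log d=\sum_pH_p\log p.
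\]
The bound on $H_p$ gives $\sum_pH_p\log p/(\nu_p-1)\ll H$. The inner sum in \eqref{rayleigh} equals $H-H_p+3(\nu_p-1)H_p$, so
\[
\EE[gG_1^2]=LH+3T+O(H).
\]
To find $T$, we use Mertens' estimate and the same error bound:
\[
T=\sum_{e\le R}\rho(e)\sum_{p\le R/e,\ p\nmid e}\frac{\log p}{\nu_p-1}=\frac{H\log R-T}\beta+O(H).
\]
Thus $T=H\log R/(1+\beta)+O(H)$. For $\cD=\{d\le R\}$ we therefore have $\lambda(\cD)\ge L+\frac3{1+\beta}\log R-O(1)$ and $V(\cD)\le R^2$. Theorem \ref{main} gives
\[
|X|\ll zR^2\big(1+MR^{-3/(1+\beta)}\big),
\]
and we take $R=\min(z,M^{(1+\beta)/3})$.
\end{proof}

Both $2(1+\beta)/3$ and $3\beta/(1+\beta)$ are less than $1$. So if $z=N^\gamma$ with $0<\gamma<\beta$, we save a power of $N$ over \eqref{cut}. If also $\gamma\ge\beta/(2-2\beta)$, then $zM\le N^{1/2}$, and we save a power over the Large Sieve as well.

The saving disappears as $\gamma\to\beta$. When $1/\beta$ is an integer, no choice of certificate can avoid this.

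\begin{prop}\label{all-primes}
Fix an integer $r\ge2$. If $z\le N$ and $\nu_p=\lceil p/r\rceil+1$, then $\Lambda(N,\cP)\ge N^{1/r-o(1)}$.
\end{prop}
\begin{proof}
Let $y$ be the largest integer with $y^r<N$, and let $\bn=a_1\cdots a_r$ with the $a_i$ independent and uniform in $\{1,\dots,y\}$. Put $\pi(e)=\prod_{p\mid e}(1-(1-1/p)^r)$. We claim that
\[
|\PP[e\mid\bn]-\pi(e)|\le N^{-1/r+o(1)}
\]
uniformly in $e$. For $e<N$, expand $1_{e\mid\bn}=\prod_{p\mid e}(1-\prod_i(1-1_{p\mid a_i}))$. This gives at most $2^{r\omega(e)}=N^{o(1)}$ terms $\pm\prod_i1_{e_i\mid a_i}$, and the mean of each is within $r/y$ of $\pm\prod_i1/e_i$. For $e\ge N$, the probability is zero and $\pi(e)\le r^{\omega(e)}/e\le N^{-1+o(1)}$.

Since $\pi(p)\ge r/(p+r)\ge1/\nu_p$, expanding $\psi_d$ now gives
\[
\EE[\psi_d(\bn)]\ge\prod_{p\mid d}(\nu_p\pi(p)-1)-N^{-1/r+o(1)}\prod_{p\mid d}(\nu_p+1)\ge-N^{-1/r+o(1)}\psi_d(0).
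\]
The last step uses $\prod_p\frac{\nu_p+1}{\nu_p-1}\ll(\log N)^{2r}$. So every certificate satisfies $0\ge\EE[F(\bn)]\ge1-N^{-1/r+o(1)}F(0)$.
\end{proof}

\section{The exact exponent of the relaxation}\label{s-exact}

\begin{defn}
Let $0<\alpha\le1$ and $0<c<1$. A sequence of sifting problems with $N\to\infty$ has \emph{type} $(\alpha,c)$ if $z=N^{o(1)}$, $L=(c+o(1))\log N$, and $\log\nu_p/\log p\to\alpha$ uniformly over the $p\in\cP$ with $p>\sqrt{\log N}$.
\end{defn}

For $\alpha<1$, an example is $\nu_p=\lceil p^\alpha\rceil$ for all $p\le((1-\alpha)c\log N)^{1/(1-\alpha)}$. For $\alpha=1$, an example is $\nu_p=\lceil p/r\rceil+1$ for all $p\le N^{c/r}$, where $r\to\infty$ slowly.

\begin{lem}\label{tilt}
For problems of type $(\alpha,c)$ and fixed $t>0$, there are sets $\cD$ of moduli of size at most $N^{t^2c+o(1)}$ such that
\[
\lambda(\cD)\ge((1+t)^2c-o(1))\log N,\qquad V(\cD)\le N^{2\alpha t^2c+o(1)}.
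\]
\end{lem}
\begin{proof}
We may drop the primes up to $\sqrt{\log N}$, since this only decreases $g$ and changes $L$ by $o(\log N)$. Then $\min_p\nu_p\to\infty$. So $\log\bd$ has mean $(t^2c+o(1))\log N$ and variance $O(\log z\log N)$. By Chebyshev's inequality there is an $R=N^{t^2c+o(1)}$ with $H(R/z)\sim H(R)\sim H(\infty)$. Take $\cD=\{d\le R\}$.

The inner sum in \eqref{rayleigh} is at least $(1+t)^2H(R/z)/(1+\rho(p))$, which gives the bound on $\lambda(\cD)$. By \eqref{small},
\[
V(\cD)\le\max_{d\le R}\nu(d)^2\sum_d\frac1{\nu(d)}\le R^{2\alpha}N^{o(1)}.\qedhere
\]
\end{proof}

We now show that Lemmas \ref{split} and \ref{tilt} produce asymptotically optimal certificates. Complex analysis and potential theory have recently been used to find the limits of related linear programs, for sphere packings in \cite{openai} and for binary and spherical codes by Salmon \cite{salmon}. Our alphabets grow and our coordinates have unequal weights, so we give a direct argument.

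\begin{thm}\label{exact}
For problems of type $(\alpha,c)$ we have $\Lambda(N,\cP)=N^{\alpha\eta(c)+o(1)}$, with $\eta$ as in \eqref{eta}. In particular, every sifted $X\subseteq Z$ has $|X|\le N^{\alpha\eta(c)+o(1)}$.
\end{thm}
\begin{proof}
The primes up to $\sqrt{\log N}$ have product $N^{o(1)}$, so by Lemma \ref{split} we may remove them. Then $\nu_p=p^{\alpha+o(1)}$ for all $p$, and $\min_p\nu_p\to\infty$.

We start with the upper bound. Apply Theorem \ref{main} and Lemma \ref{tilt} with $t$ slightly larger than $c^{-1/2}-1$. This gives $\Lambda(N,\cP)\le N^{2\alpha(1-\sqrt c)^2+o(1)}$. If $c<1/4$, choose $e\mid P$ with $e=N^{1-4c+o(1)}$, which is possible because $\log P\ge L\min_p\nu_p$ and $z=N^{o(1)}$. Removing the primes dividing $e$ changes $L$ by at most $\log e/\min_p\nu_p=o(\log N)$. So $(N/e,\cP\setminus e)$ has type $(\alpha,1/4)$, and Lemma \ref{split} gives
\[
\Lambda(N,\cP)\le e^\alpha(N/e)^{\alpha/2}N^{o(1)}=N^{\alpha(1-2c)+o(1)}.
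\]

For the lower bound, let $F=\sum_dw_d\psi_d$ be a certificate, and put $y=F(0)$. For a complex vector $u=(u_p)$ write $u(m)=\prod_{p\mid m}u_p$, and consider the polynomial
\[
\Phi(u)=\EE[F(\bm)u(\bm)]=\sum_dw_d\nu^*(d)\prod_{p\mid d}\frac{u_p-1}{\nu_p}\prod_{p\nmid d}\frac{\nu_p-1+u_p}{\nu_p}.
\]
If $|u_p|\le\nu_p/2-1$ for all $p$, then $|u_p-1|\le|\nu_p-1+u_p|$. Since $w_d\ge0$, for such $u$ we have
\begin{equation}\label{far}
|\Phi(u)|\le y\prod_p\frac{|\nu_p-1+u_p|}{\nu_p}.
\end{equation}
Let $S(\sigma)$ be the maximum of $|\Phi|$ on the polydisc $|u_p|\le p^\sigma$, and note that $S(0)\ge\EE F=1$. We will bound $S(\sigma)/S(0)$ from below using the sign condition on $F$, and from above using \eqref{far}.

For $\sigma>0$, put
\[
W(m)=\min\big(1,(m/N)^{2\sigma}\big)=\int_\RR\Big(\frac mN\Big)^{\sigma+i\xi}\frac{\sigma\,d\xi}{\pi(\sigma^2+\xi^2)}.
\]
If all $|u_p|\le1$, the integral formula shows that $|\EE[FWu]|\le N^{-\sigma}S(\sigma)$. Also $F(1-W)\le0$ at every positive integer, so
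\[
|\EE[F(1-W)u]|\le-\EE[F(1-W)]=\EE[FW]-1\le N^{-\sigma}S(\sigma).
\]
Adding these two bounds, we find that
\begin{equation}\label{growth}
S(\sigma)\ge\tfrac12N^\sigma S(0).
\end{equation}

Now fix $0<a<1$ and $0<\alpha'<\alpha$, and set
\[
s_0=(\log N\log z)^{-1/2},\qquad \sigma=\frac{2a}{1+a}s_0,\qquad T(x)=\frac{1+a\ee^x}{1+a\ee^{-x}}.
\]
Then $s_0\log z\to0$ and $s_0\log N\to\infty$. For real $x$ we have
\[
(\log T)'(x)=1-\frac{1-a^2}{1+a^2+2a\cosh x}\ge\frac{2a}{1+a},
\]
so $T(s_0\log p)\ge p^\sigma$. By the maximum principle there are numbers $\chi_p$ of modulus $1$ such that the curve $u_p(s)=\chi_pT(s\log p)$ satisfies $|\Phi(u(s_0))|\ge S(\sigma)$. Define
\[
b_p(s)=\frac{\nu_p+a\chi_pp^s}{\nu_p+a\overline{\chi_p}p^{-s}},\qquad \Psi(s)=\frac{\Phi(u(s))}{\prod_pb_p(s)}.
\]

For large $N$ we have $p^{\alpha'}+3\le\nu_p/2$ for all $p$, so $\Psi$ is holomorphic on the strip $0\le\Re s\le\alpha'$. On the line $\Re s=0$ we have $|u_p|=|b_p|=1$, so $|\Psi|\le S(0)$ there. Throughout the strip,
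\[
|u_p(s)-a\chi_pp^s|=\frac{1-a^2}{|1+ap^{-s}|}\le2.
\]
Hence \eqref{far} applies, and
\[
\frac{|\nu_p-1+u_p(s)|}{\nu_p|b_p(s)|}\le\Big(1+\frac6{\nu_p}\Big)\Big(1+\frac1{\nu_p}\Big).
\]
By \eqref{small}, it follows that $|\Psi|\le yN^{o(1)}$ on the whole strip. Since $S(0)\ge1$, the three lines theorem gives
\[
|\Psi(s_0)|\le S(0)\big(yN^{o(1)}\big)^{s_0/\alpha'}.
\]
Finally, the denominator of $b_p(s_0)$ has the same modulus as $\nu_p+a\chi_pp^{-s_0}$, so
\[
\sum_p\log|b_p(s_0)|\le\sum_p\frac{2a\sinh(s_0\log p)}{\nu_p-1}=(2ac+o(1))s_0\log N.
\]
Combining the last two bounds with \eqref{growth}, taking logarithms, and dividing by $s_0\log N$, we get
\[
\frac{\log y}{\alpha'\log N}\ge\frac{2a}{1+a}-2ac-o(1).
\]
Let $\alpha'\to\alpha$ and $a\to\min(1,c^{-1/2}-1)$. Then $\frac{2a}{1+a}-2ac\to\eta(c)$, as required.
\end{proof}

\section{Combining with the Large Sieve}\label{s-hybrid}

Theorem \ref{main} says that, at a cost of $zV$, a sifted set behaves as though it lay in an interval of length $N\ee^{-\lambda}$. If the set also misses a fixed proportion of the classes modulo the larger primes, the Large Sieve suggests that we should be able to take the square root of this length. There is no actual short interval to apply it to, but the conclusion is correct.

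In place of the analytic large sieve inequality we use the symmetry between a divisor and its complement, which also underlies the $\delta$-symbol of \cite{dfi}. We apply it to $x-x'$ after removing the small prime factors.

\begin{thm}\label{hybrid}
Fix $\theta>1$, and suppose that $z=N^{o(1)}$. Let $X\subseteq Z$ be a sifted set which also occupies at most $p/\theta$ classes modulo every prime $p$ with $z<p\le N$. Then for any choice of $\cD$,
\[
|X|\le N^{o(1)}V(\cD)\big(1+N\ee^{-\lambda(\cD)}\big)^{1/2}.
\]
\end{thm}
\begin{proof}
Write $\lambda=\lambda(\cD)$ and $V=V(\cD)$, and take $G$ from Lemma \ref{perron}. If the theorem fails, then for some $\epsilon>0$ there is a sequence of examples with
\[
|X|\ge N^\epsilon VY,\qquad\text{where }Y=N^\epsilon(1+N\ee^{-\lambda})^{1/2}.
\]
In particular $Y\le N$. We pass to subsequences freely, and assume that $\log Y/\log N\to a\in[\epsilon,1]$.

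Put $w=\max(z,\log^2N)$, and call a positive integer \emph{rough} if all of its prime factors exceed $w$. In this proof $p$ may be any prime, and $e,f,q$ are rough integers. For $n\neq0$ let $n'$ be the largest rough divisor of $n$. Define
\[
h(n)=1+\int_1^N\max\Big(0,1-\frac{|n|}u\Big)\frac{du}u+\sum_{p\le w}\ \sum_{i\ge1,\ p^i\le N}1_{p^i\mid n}\log p.
\]
Then $h\ge1$, $h(0)=N^{o(1)}$, and $h(n)=\log(N/n')+|n|/N$ for $0<|n|<N$. Both $h$ and $h-g$ are nonnegative combinations of positive definite functions on $\ZZ$. So Lemma \ref{perron} gives
\begin{equation}\label{hpos}
(h-\lambda)G^2=(h-g)G^2+(g-\lambda)G^2\succeq_X0.
\end{equation}

Consider the triples $(x,x',e)$ with $x,x'\in X$, $e\le Y$ and $e\mid x-x'$. Give such a triple the \emph{$j$-weight} $(G^2h^j)(x-x')$. We first choose $j$ so that the rough part of $x-x'$ has nearly constant size.

Let $j_0\to\infty$ slowly enough that $h(0)^{j_0+1}=N^{o(1)}$, and let $0\le j\le j_0+1$. By Proposition \ref{cone}, the triples with $e=1$ already have total $j$-weight at least $|X|^2$. The triples with $x=x'$ have total $j$-weight at most $|X|YVN^{o(1)}=o(|X|^2)$. Let $M_j$ be the total $j$-weight of the triples with $x\ne x'$, and put $r_j=M_{j+1}/M_j$.

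Multiplying \eqref{hpos} by $1_{e\mid n}$ and summing over $x,x',e$ shows that $r_0\ge(1-o(1))\lambda$. The $r_j$ are nondecreasing by Cauchy--Schwarz, and are at most $1+\log N$. So some $j<j_0$ has $r_{j+1}-r_j=o(\log N)$. Fix this $j$, and pick a triple with probability proportional to its $j$-weight. Conditioned on $x\ne x'$, which has probability $1-o(1)$, the variable $h(x-x')$ has mean $r_j$ and variance $r_j(r_{j+1}-r_j)=o(\log^2N)$. Hence, writing $n=x-x'$, we may assume that
\begin{equation}\label{concentrate}
\frac{\log n'}{\log N}\to b\quad\text{in probability},\qquad\text{where }b\le2a-2\epsilon.
\end{equation}
The inequality follows from $r_j\ge(1-o(1))\lambda$ and $Y^2\ge N^{1+2\epsilon}\ee^{-\lambda}$.

We may also assume that the law of $\log e/\log N$ converges weakly to a probability measure $\Pi$ on $[0,a]$. The map $(x,x',e)\mapsto(x,x',n'/e)$ is injective and preserves weights, wherever $n\ne0$ and $n'/e\le Y$. Fix $0<\delta<\epsilon/2$. By \eqref{concentrate}, apart from a set of probability $o(1)$, this map sends the triples with $\log e/\log N>a-\epsilon-\delta$ to triples for which that ratio lies in $[b-a-\delta,\,b-a+\epsilon+2\delta]$. This interval lies strictly below $a$. Passing to the limit, and then letting $\delta\to0$, we get
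\begin{equation}\label{mirror}
\Pi([a-\epsilon,a])\le\Pi([b-a,\,b-a+\epsilon]).
\end{equation}

We will contradict this using the primes above $w$. For $w<p\le N$ put
\[
\Delta_p(n)=p1_{p\mid n}-\theta,\qquad \Delta_{p^i}(n)=p^i1_{p^i\mid n}-p^{i-1}1_{p^{i-1}\mid n}\quad(i\ge2),
\]
and extend $\Delta_q$ multiplicatively. We have $\Delta_p\succeq_X0$ by Cauchy--Schwarz, and the other $\Delta_{p^i}$ are Ramanujan sums, which are positive definite. So for $q\le Y$,
\[
E_q=\sum_{x,x'\in X}(G^2h^j\Delta_q)(x-x')\ge0.
\]
Since $p^i1_{p^i\mid n}=\theta+\Delta_p+\dots+\Delta_{p^i}$, the total weight of the triples with a given third entry $e$ is
\[
\sum_{qf=e}\frac{E_q}q\cdot\frac{\theta^{\omega_q(f)}}f,
\]
where $\omega_q(f)$ counts the primes which divide $f$ but not $q$. Thus the law of $e$ is a mixture, over $q$, of the laws of $qf$, where $f\le Y/q$ is chosen with weight $\theta^{\omega_q(f)}/f$.

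We have $\sum_{p\mid q}1/p+\sum_{p>w}1/p^2=o(1)$ and $\log w=o(\log N)$. So for each fixed $s>0$, uniformly in $q\le Y$,
\[
\sum_f\frac{\theta^{\omega_q(f)}}{f^{1+s/\log N}}\sim\prod_{p>w}\big(1-p^{-1-s/\log N}\big)^{-\theta}\sim C_Ns^{-\theta},\qquad C_N=\Big(\log N\prod_{p\le w}\big(1-\tfrac1p\big)\Big)^\theta.
\]
By the continuity theorem for Laplace transforms \cite[XIII.1]{feller}, it follows that
\[
\sum_{f\le N^u}\frac{\theta^{\omega_q(f)}}f\sim\frac{C_Nu^\theta}{\Gamma(\theta+1)}
\]
for each fixed $u>0$, again uniformly in $q$. So along any sequence with $\log q/\log N\to v$, the law of $\log(qf)/\log N$ converges to a measure $\Pi_v$. For $v<a$ it has density proportional to $(u-v)^{\theta-1}$ on $[v,a]$, and $\Pi_a$ is the point mass at $a$. After passing to a subsequence on which the law of $\log q/\log N$ converges, we see that $\Pi$ is a mixture of the $\Pi_v$.

The second interval in \eqref{mirror} is the first one shifted left by $2a-b>0$. Since $\theta>1$, every $\Pi_v$ gives strictly more mass to the first interval than to the second. This contradicts \eqref{mirror}.
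\end{proof}

Taking $\cD=\{1\}$, or taking $t=1/3$ in Lemma \ref{tilt}, gives the following.

\begin{cor}
Suppose that the hypotheses of Theorem \ref{hybrid} hold and that $L=(c+o(1))\log N$ with $0<c<1$. Then $|X|\le N^{(1-c)/2+o(1)}$. For problems of type $(1,c)$ with $c\le9/16$, we have $|X|\le N^{1/2-2c/3+o(1)}$.
\end{cor}

\section{The low levels of the semidefinite hierarchy}\label{s-levels}

The full framework of \cite{brady} allows many more inequalities at each prime than $\psi_p\succeq_X0$. One might hope that these could replace the composite moduli in Theorem \ref{exact}. We finish by showing that they cannot.

\begin{defn}
Let $\cA_\ell$ be the convex cone generated by the matrices $xx^T$, where the support of $x\in\RR^Z$ occupies at most $\nu_p$ classes modulo each $p\mid\ell$. Let $\cB_\ell$ be its dual cone. The \emph{value of the $k$th level}, written $\Theta_k$, is the infimum of the numbers $y$ for which
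\[
B^0+\sum_{\omega(\ell)\le k}B^\ell+J=yI
\]
has a solution with $B^\ell\in\cB_\ell$ and with $B^0$ entrywise nonnegative.
\end{defn}

Suppose that a nonzero matrix $A$ has nonnegative entries and lies in $\cA_\ell$ whenever $\omega(\ell)\le k$. Taking the trace against $A$ then shows that $\Theta_k\ge\Tr(AJ)/\Tr(A)$. We will build such a matrix using the entrywise product $\circ$. Note that $\cA_1$ is the positive semidefinite cone, and that $\cA_d\circ\cA_e\subseteq\cA_{de}$ for coprime $d,e$.

\begin{thm}\label{levels}
For problems of type $(1,c)$, if $k=o(\log N/\log z)$, then $\Theta_k\ge N^{(1-c)/2-o(1)}$.
\end{thm}
\begin{proof}
Fix $t>1$ and $c'$ with $t^2c<c'<1$, and let $\rho,H,\bd$ be as in Section \ref{s-composite}. By \eqref{small}, $H(\infty)=N^{o(1)}$. Let $U_d$ be the matrix with entries $d1_{d\mid i-j}$, and put
\[
Q=N^{(1-c')/2},\qquad D=N^{(1+c')/2},\qquad A=\sum_{d\le D}\rho(d)U_d.
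\]
We will find $C=DN^{o(1)}$ such that $A+CI\in\cA_\ell$ whenever $\omega(\ell)\le k$. This is enough: the entries of $A+CI$ are at least $1$, and its diagonal entries are at most $DH(\infty)+C$. So $\Theta_k\ge N^{1-o(1)}/D$, and we can let $t\to1$ and $c'\to c$.

Averaging $xx^T$ over the indicator vectors of unions of $\nu_p$ classes modulo $p$ gives a positive multiple of $J+\frac{p-\nu_p}{p(\nu_p-1)}U_p$. Since $U_p\in\cA_p$, it follows that
\[
K_p=J+\frac{U_p}{\nu_p-1}\in\cA_p.
\]
Let $K_d$ be the entrywise product of the $K_p$ over $p\mid d$, with $K_1=J$. Fix $\ell$ with $\omega(\ell)\le k$, and write
\[
A=\sum_{e\mid\ell}\rho(e)\,U_e\circ A_e,\qquad A_e=\sum_{(d,\ell)=1,\ d\le D/e}\rho(d)U_d.
\]
Inserting the factor $J=K_p-U_p/(\nu_p-1)$ for each $p\mid\ell/e$ and expanding, we get
\begin{equation}\label{decompose}
A=\sum_{f\mid\ell}\frac{U_f\circ K_{\ell/f}}{\nu^*(f)}\circ M_f,\qquad M_f=\sum_{e\mid f}\mu(f/e)t^{2\omega(e)}A_e.
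\end{equation}
Each $U_f\circ K_{\ell/f}$ lies in $\cA_\ell$, so we need to see that the $M_f$ are nearly positive semidefinite.

Let $S_q$ be the positive semidefinite matrix of Ramanujan sums $c_q(i-j)$, so that $U_d=\sum_{q\mid d}S_q$. For $(q,\ell)=1$, the coefficient of $S_q$ in $M_f$ is
\begin{equation}\label{coefficient}
\rho(q)\Big(\sum_{(d,q\ell)=1}\rho(d)\Big)\sum_{e\mid f}\mu(f/e)t^{2\omega(e)}\pi_{q,e},
\end{equation}
where $\pi_{q,e}$ is the probability that the part of $\bd$ coprime to $q\ell$ is at most $D/(eq)$. No other $q$ occur, and the coefficient vanishes for $q>D$.

If $q\le Q$, then $\pi_{q,e}\ge1-\delta$, where $\delta=\PP[\bd>N^{c'}z^{-k}]$. The variable $\log\bd$ is a sum of independent terms in $[0,\log z]$, and its mean is at most $t^2L$. Since $z^k=N^{o(1)}$ and $c'>t^2c$, Chernoff's bound gives $\delta\le\exp(-c_0\log N/\log z)$ for some fixed $c_0>0$. So for large $N$, our assumption on $k$ shows that the last sum in \eqref{coefficient} is at least
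\[
(t^2-1)^{\omega(f)}-\delta(t^2+1)^{\omega(f)}\ge0.
\]

If $Q<q\le D$, then \eqref{coefficient} is at most $\rho(q)H(\infty)(t^2+1)^k$ in absolute value. This is at most $N^{o(1)}/q$, because $\alpha=1$. The analytic large sieve inequality \cite{montgomery} states that $\|\sum_{q\le R}S_q\|_{op}\le N+R^2$. Applying it to dyadic ranges gives
\[
\Big\|\sum_{Q<q\le D}\frac{S_q}q\Big\|_{op}\ll\frac NQ+D=2D.
\]
So $M_f+C'I\succeq0$ for some $C'=DN^{o(1)}$ which does not depend on $f$ or $\ell$.

Replacing each $M_f$ by $M_f+C'I$ in \eqref{decompose} produces a matrix in $\cA_\ell$. Each $U_f\circ K_{\ell/f}$ has a constant diagonal of size at most $(2z)^k$, so this matrix is $A+C_\ell I$ with $C_\ell\le(4z)^kC'$. Since $I\in\cA_\ell$, we can take $C=(4z)^kC'=DN^{o(1)}$.
\end{proof}

\begin{cor}
For problems of type $(1,c)$ with $9/25<c<1$, and for $k=o(\log N/\log z)$, the value $\Theta_k$ exceeds $\Lambda(N,\cP)$ by a fixed power of $N$. It therefore exceeds the size of every sifted subset of $Z$ by a fixed power of $N$. If in addition every prime in $\cP$ exceeds $\sqrt z$, then the range of $k$ is best possible: for $k\ge2\log N/\log z$ we have $\Theta_k\le N^{\eta(c)+o(1)}$.
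\end{cor}
\begin{proof}
For $c<1$, we have $(1-c)/2>2(1-\sqrt c)^2$ exactly when $\sqrt c>3/5$. So the first two claims follow from Theorems \ref{exact} and \ref{levels}. For the last, note that the matrix $(\psi_d(i-j))$ lies in $\cB_d$. The certificates built from Theorem \ref{main} and Lemma \ref{tilt}, with $t$ close to $c^{-1/2}-1$, only involve moduli $d\le zN^{2t^2c+o(1)}\le N$. Such a modulus has at most $2\log N/\log z$ prime factors.
\end{proof}

\end{document}
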